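# Generalization to Unseen Cases: A Short Proof by Slicing

Claude

*Autonomous unpublished manuscript*

## Abstract

Roos, Grünwald, Myllymäki and Tirri bounded the gap between off-training-set error and standard generalization error in terms of the number of repeated inputs in the sample. We give a short, complete proof of their exact bound, for every distribution, sample size and confidence level. We view part of the sample as uniform points under a histogram and reveal the points from the top down. In this order, the chance of a repetition can be read off by counting. The proof needs no optimization over distributions, no convexity and no monotonicity property of the bound.

## 1 Introduction

The *off-training-set error* of a classifier is its error probability on inputs absent from the training sample. This quantity is central to the No Free Lunch theorems [1], and it can be far from the usual generalization error. Roos et al. [2] showed that a sample with few repeated inputs certifies, with high confidence, that the two errors are close for all classifiers at once.

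Their argument rests on two auxiliary facts, both with sketched proofs. The first is that the uniform distribution maximizes the probability of drawing no value twice. The second is that a certain binomial sum of truncated products is monotone in its parameter. In this paper we prove the theorem without invoking either.

**Our Contribution** We reprove the main result of [2] (Thm. 1 and Corollary 1, numbered here as there) with the same numerical bound. The key observation is that the horizontal slices of a histogram are *nested*. Given its height, a uniform point under the histogram is uniform on its slice, and this slice meets every column that contains a higher point. Hence, if higher points occupy $j$ of at most $n$ columns, the point causes a repetition with probability at least $j/n$.

**Properties of Our Proof** The proof is (1) *exact*, (2) *self-contained* and (3) *elementary*. It is exact because it loses no constant and excludes no range of parameters. It is self-contained because it uses no result from [2], or from the literature on birthday problems or missing mass. It is elementary because its probabilistic part consists of conditioning, counting and one union bound.

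**Relevance** The numerical guarantees reported in [2] come from the exact bound, so a short proof of a bound of the same order would not recover them. Our argument does, and it has no sketched steps.

Sec. 2 sets up the problem and reduces it to a statement about sample coverage. Sec. 3 derives the bound from one lemma, and Sec. 4 compares the proof with earlier ones. Appendix A proves that lemma and a closed-form version of the bound.

## 2 Preliminaries and Notation

The training sample $D=((X_1,Y_1),\dots,(X_n,Y_n))$, $n\ge1$, and the test case $(X,Y)$ are independent draws from an arbitrary distribution on $\mathcal X\times\mathcal Y$. We write $P$ for the law of $X$ and $P(x)$ for $P(\{x\})$. The law $P$ need not be discrete. As is implicit in [2], equality of two inputs is a measurable event. Logarithms are natural.

**Definition 1 (coverage and repetitions).** *Let $\mathcal X_D:=\{X_1,\dots,X_n\}$. The* sample coverage *is $P(\mathcal X_D)$, the* missing mass *is $1-P(\mathcal X_D)$, and the number of* repetitions *is $R(D):=n-|\mathcal X_D|$.*

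The number of repetitions does not depend on the order of the cases, and deleting cases cannot increase it.

**Definition 2 (errors).** *For a fixed sample $D$, the* i.i.d. error *and the* off-training-set error *of a hypothesis $h:\mathcal X\to\mathcal Y$ are*

$$
\mathcal E_{\rm iid}(h):=\Pr[Y\ne h(X)],\qquad
\mathcal E_{\rm ots}(h,D):=\Pr[Y\ne h(X)\mid X\notin\mathcal X_D].
$$

As in [2], claims about $\mathcal E_{\rm ots}$ apply whenever it is defined, that is, when $P(\mathcal X_D)<1$. The next lemma is Lemma 1.a of [2], where a proof due to Blanchard is given. One identity suffices for it.

**Lemma 1.** *For every $h$ and $D$, we have $|\mathcal E_{\rm ots}(h,D)-\mathcal E_{\rm iid}(h)|\le P(\mathcal X_D)$.*

*Proof.* Splitting on whether $X\in\mathcal X_D$ gives

$$
\mathcal E_{\rm iid}(h)-\mathcal E_{\rm ots}(h,D)=\Pr[Y\ne h(X),\,X\in\mathcal X_D]-P(\mathcal X_D)\,\mathcal E_{\rm ots}(h,D).
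$$

The right-hand side is a difference of two numbers in $[0,P(\mathcal X_D)]$. □

It remains to bound the coverage.

## 3 The Off-training-set Error Bound

Most bounds on the missing mass come from concentration inequalities, combined with the Good-Turing estimator [3]–[5] or a martingale estimator [6]. The bound of [2] is instead a birthday bound: if a small set of inputs has large probability, then repetitions are likely. For integers $0\le r<n$ and for $0\le p\le1$, it uses the function

$$
\Delta(n,r,p):=\sum_{k=0}^n\binom nk p^k(1-p)^{n-k}f(n,r,k),\tag{1}
$$

where $f(n,r,k):=1$ for $k<r$, and

$$
f(n,r,k):=\min\left\{1,\ \binom kr\prod_{j=0}^{k-r-1}\Big(1-\frac jn\Big)\right\}\qquad\text{for }k\ge r.\tag{2}
$$

The product is written as $\frac{n!}{(n-k+r)!}\,n^{-(k-r)}$ in [2].

Roos et al. evaluate $\Delta$ at the total probability of the $n$ most probable inputs, and then need monotonicity to pass to other values of $p$. We take any small set and shrink its histogram to the area $p$ that we want. Revealing the points under this histogram from the top down gives the following.

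**Lemma 2.** *Suppose that some set $A$ of at most $n$ inputs satisfies $P(A)>p\ge0$. Then, for $0\le r<n$,*

$$
\Pr[R(D)\le r]\le\Delta(n,r,p).
$$

The three-paragraph proof is in Appendix A. The bound on the coverage is

$$
\mathcal B(\delta,D):=\min\{p\in[0,1]:\ \Delta(n,R(D),p)\le\delta\},\tag{3}
$$

with the trivial value $1$ if the set is empty. Otherwise the minimum exists, because $\Delta$ is a polynomial in $p$.

**Theorem 1 (Roos et al.).** *For every generating distribution and every $0\le\delta\le1$,*

$$
\Pr[P(\mathcal X_D)\le\mathcal B(\delta,D)]\ge1-\delta.
$$

*Proof.* Call a sample *bad* if it violates the inequality in brackets. We may assume that bad samples exist. Fix one, $D_0$, with the largest possible number $r$ of repetitions, and put $p:=\mathcal B(\delta,D_0)$. Since $p<P(\mathcal X_{D_0})\le1$, definition (3) gives $\Delta(n,r,p)\le\delta$. Lemma 2, applied to the non-random set $A=\mathcal X_{D_0}$, yields

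$$
\Pr[D\text{ is bad}]\le\Pr[R(D)\le r]\le\Delta(n,r,p)\le\delta.\qquad\square
$$

The event in Thm. 1 does not involve $h$, so Lemma 1 turns it into a guarantee for all hypotheses simultaneously.

**Corollary 1 (main result of Roos et al.).** *For every generating distribution and every $0\le\delta\le1$,*

$$
\Pr\big[\,\forall h\ \ |\mathcal E_{\rm ots}(h,D)-\mathcal E_{\rm iid}(h)|\le\mathcal B(\delta,D)\,\big]\ge1-\delta.
$$

For completeness we also recover the explicit estimate of $\mathcal B$ from [2]. It plays no role in the results above, and its proof in Appendix A follows the original plan.

**Theorem 2 (closed form; Roos et al.).** *For $0<\delta\le1$ and $r=R(D)$,*

$$
\mathcal B(\delta,D)\le3\sqrt{\tfrac1{2n}\left(\log\tfrac4\delta+2r\log n\right)}.
$$

## 4 Discussion – Where the Simplification Lies

The closest earlier proof is the original one [2], and we know of no other for the exact bound. We keep its reduction to a tail event of $R(D)$. We also keep its binomial conditioning and its union bound, which are built into the definition of $\Delta$. Table 1 lists the steps that disappear.

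Table 1: Steps of the original proof and their replacements.

| STEP IN [2] | HERE |
|---|---|
| The uniform law maximizes the probability of no repetitions (sketched) | Slices are nested, Eq. (4) |
| $f(n,r,k)$ is non-increasing in $k$ (sketched) | Not needed |
| Binomial laws are stochastically ordered, so $\Delta$ is monotone (sketched) | Not needed: the histogram has area exactly $p$ |
| Comparison with the $n$ most probable inputs | Any bad sample with the most repetitions supplies the set |

The first row is the classical *birthday inequality* [7], a case of Maclaurin's inequality for elementary symmetric polynomials [8]. The usual proofs deform the distribution towards the uniform one, two probabilities at a time, and check that each step moves the quantity of interest in the right direction. Anceaume et al. [9] treat the whole distribution of the number of distinct values in this way. Such results could be cited to complete the original proof, but they contain its main difficulty. Slicing removes the need to compare distributions at all: after conditioning, every draw is already uniform, and the textbook birthday calculation applies.

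The devices we combine are old. Discarding draws according to an auxiliary height is rejection sampling, and uniformity on a slice is the basis of slice sampling [10]. Counting distinct choices from nested sets, smallest set first, is familiar from rook placements on Ferrers boards [11]. We have not seen them combined for this purpose, although so elementary a route to the birthday inequality may have been noticed before.

The proof is also easy to modify, since Thm. 1 asks for no monotonicity of $\Delta$. For example, the set $\mathcal X_{D_0}$ has only $n-r$ elements. The right-hand side of (4) below can therefore be replaced by $1-j/(n-r)$, and Thm. 1 and Corollary 1 remain true with these smaller factors in (2).

## References

[1] Wolpert, D.H.: The lack of *a priori* distinctions between learning algorithms. Neural Computation **8** (1996) 1341–1390

[2] Roos, T., Grünwald, P., Myllymäki, P., Tirri, H.: Generalization to unseen cases. In: Advances in Neural Information Processing Systems 18 (2005) 1129–1136

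[3] McAllester, D.A., Schapire, R.E.: On the convergence rate of Good-Turing estimators. In: Proc. 13th Ann. Conf. on Computational Learning Theory (2000) 1–6

[4] McAllester, D.A., Ortiz, L.: Concentration inequalities for the missing mass and for histogram rule error. Journal of Machine Learning Research **4** (2003) 895–911

[5] Berend, D., Kontorovich, A.: On the concentration of the missing mass. arXiv:1210.3248 (2012)

[6] Maurer, A.: Concentration of the missing mass in metric spaces. arXiv:2206.02012 (2022)

[7] Munford, A.G.: A note on the uniformity assumption in the birthday problem. The American Statistician **31** (1977) 119

[8] Hardy, G.H., Littlewood, J.E., Pólya, G.: *Inequalities*, 2nd Edition. Cambridge University Press, 1952

[9] Anceaume, E., Busnel, Y., Schulte-Geers, E., Sericola, B.: Optimization results for a generalized coupon collector problem. arXiv:1504.03878 (2015)

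[10] Neal, R.M.: Slice sampling. Annals of Statistics **31** (2003) 705–767

[11] Goldman, J.R., Joichi, J.T., White, D.E.: Rook theory I. Rook equivalence of Ferrers boards. Proc. American Mathematical Society **52** (1975) 485–492

[12] Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association **58** (1963) 13–30

## A Postponed Proofs

*Proof of Lemma 2.* Above each $x\in A$ place a column of height $w(x):=pP(x)/P(A)\le P(x)$. The resulting histogram $S:=\{(x,t):x\in A,\ 0<t<w(x)\}$ has area $\sum_{x\in A}w(x)=p$. Give case $i$ the height $H_i:=U_iP(X_i)$, where the $U_i$ are uniform on $(0,1)$ and independent of each other and of $D$. *Keep* the case if $(X_i,H_i)\in S$. These pairs are independent, and on $S$ each has the constant density $P(x)\cdot\frac1{P(x)}=1$. In particular, the number of kept cases is binomial with parameters $n$ and $p$.

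Condition on which cases are kept, say $k$ of them, and on their heights. The kept inputs remain independent. Since the density is constant, the input at height $t$ is uniform on the slice $A_t:=\{x\in A:w(x)>t\}$. Reveal the kept inputs in order of decreasing height. Slices grow as $t$ decreases, so all values already revealed lie in the current slice. If there are $j$ distinct such values, the next value is therefore new with conditional probability

$$
1-\frac j{|A_t|}\ \le\ 1-\frac jn.\tag{4}
$$

Let $k\ge r$. If $R(D)\le r$, then some $k-r$ of the $k$ steps all reveal new values. Fix one of the $\binom kr$ sets of $k-r$ steps. Once $j$ of its steps have revealed new values, at least $j$ distinct values have been seen. So, by (4), all its steps reveal new values with probability at most $\prod_{j=0}^{k-r-1}(1-j/n)$. By the union bound, the conditional probability of $R(D)\le r$ is at most $f(n,r,k)$. This holds trivially for $k<r$ too, and averaging over the conditioning gives (1). □

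*Proof of Thm. 2.* Let $b$ denote the claimed bound. We may assume $b<1$, which forces $n\ge3$. For $0\le k\le n$,

$$
f(n,r,k)\le n^re^{r+1/2}e^{-k^2/(2n)}\le2n^{2r}e^{-k^2/(2n)}.
$$

For $k<r$, the first inequality holds because $k^2/(2n)\le r$. For $k\ge r$, it follows from $\binom kr\le n^r$, $1-x\le e^{-x}$ and $(k-r)(k-r-1)\ge k^2-(2r+1)n$.

Hoeffding's inequality [12] states that a binomial variable $K$ with parameters $n,b$ satisfies $\Pr[K\le n(b-\epsilon)]\le e^{-2n\epsilon^2}$ for $\epsilon>0$. Take $\epsilon=b/3$ and split the sum (1) at $k=2nb/3$. This gives

$$
\Delta(n,r,b)\le(1+2n^{2r})\,e^{-2nb^2/9}=(1+2n^{2r})\,\frac{\delta}{4n^{2r}}\le\delta.
$$

Hence $\mathcal B(\delta,D)\le b$ by (3). □
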